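\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
Sufficient Conditions for Markov Potential Games: a Coupling Approach
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the theorem of Brock, Li, Lavaei, and Sojoudi that a stochastic game with a stagewise potential is a Markov potential game under two locality conditions. The game is played twice at once, with and without a unilateral deviation, and everything that does not belong to the deviating agent is drawn only once. The stagewise hypothesis then applies to the two plays in every round, and its discounted sum is the conclusion. The argument needs no dummy function, no induction on state distributions, no derivatives, and no exchange of limits. It proves the theorem in full, including unbounded rewards and discount factor one. We also shorten the application to nodal pricing.
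\end{abstract}

\section{INTRODUCTION} \label{sec:intro}

\subsection{Potential Structure in Stochastic Games}
In a Markov potential game (MPG), any joint policy that maximizes one common objective is a Nash equilibrium. It is therefore useful to recognize such games from their one-step data. Brock, Li, Lavaei, and Sojoudi \cite[Theorem 1]{brock25} gave a criterion that allows shared states and correlated noise, and applied it to a market for distributed energy resources (DERs). Their proof follows the marginal distribution of part of the state through time. Brock, Gadipudi, Sojoudi, and Lavaei \cite[Theorem 1]{brock26} later obtained a more direct proof by restricting to a smooth special case. We know of no other proof of the full statement than the original one.

We prove the full statement by coupling two plays of the game. The proof is in the appendix and relies on no earlier result about games. Section~\ref{sec:model} recalls the market model, which is needed only for the application. Section~\ref{sec:mpg} states the theorem and compares the proofs. Section~\ref{sec:example} illustrates the coupling on a game to which the argument of \cite{brock26} does not directly apply.

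\subsection{Notation}
Superscripts $t$ denote time, and a prime marks the next state. For actions and policies, the subscript $-i$ collects the agents other than $i$. For states, $s=(s_i,s_{-i})$ is a splitting into a part local to agent $i$ and a non-local remainder. Each agent has its own splitting, and the local part may be trivial. All sets and maps are measurable.

\subsection{Stochastic Game Theory Preliminaries}
We use the setting of \cite{brock25}. A stochastic game (SG) has agents $i\in\mathcal{N}$, a state space $\mathcal{S}$, action spaces $\mathcal{A}_i$ with product $\mathcal{A}$, an initial distribution $\rho_0$, a transition density $T(s'|s,a)$, rewards $U_i:\mathcal{S}\times\mathcal{A}\to\mathbb{R}$, and a discount factor $\gamma\in[0,1]$. The spaces may be infinite. Agent $i$ picks a policy $\pi_i(\cdot|s)$ from a prescribed set $\Pi_i$, and $\Pi$ is the product of these sets.

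A \textit{play} under $\pi\in\Pi$ is a random sequence $(s^t,a^t)_{t\geq0}$ generated as follows. First $s^0\sim\rho_0$. In round $t$, given the past, the agents independently draw $a_j^t\sim\pi_j(\cdot|s^t)$, and then $s^{t+1}\sim T(\cdot|s^t,a^t)$. Write $\mathbb{E}_\pi$ for expectation over a play. The values of $U_i$ and of a function $\phi:\mathcal{S}\times\mathcal{A}\to\mathbb{R}$ are
\begin{align*}
V_i^\pi &\coloneqq \mathbb{E}_\pi\Big[\sum_{t=0}^\infty\gamma^tU_i(s^t,a^t)\Big], \\
\Phi^\pi &\coloneqq \mathbb{E}_\pi\Big[\sum_{t=0}^\infty\gamma^t\phi(s^t,a^t)\Big].
\end{align*}
Definition~\ref{def:mpg} below subtracts such values, so it presupposes that they are real numbers: each series converges almost surely and its sum is integrable. We need nothing more about the size of the rewards.

\section{MODEL} \label{sec:model}
We summarize the market game $\mathcal{D}$ of \cite[Section II]{brock25}. Its states and actions lie in Borel subsets of Euclidean spaces.

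\subsection{Prosumers and Policies}
The state is $s=(d,\alpha)$, where $d_j$ is the DER state of prosumer $j$ and $\alpha=(\alpha_j)_{j\in\{0\}\cup\mathcal{N}}$ is exogenous. Absorbing the map from actions to feasible consumption into $f_j$, the dynamics are
\begin{equation} \label{eq:dynamics}
d_j'=f_j(d_j,a_j,\omega_j),\qquad \alpha_j'=g_j(\alpha_j,\xi_j).
\end{equation}
Each transition uses a fresh copy of the noise $(\xi,\omega)$, whose components may be correlated. The policy of prosumer $j$ reads only $(d_j,\alpha_j,\alpha_0)$. Its utility $u_j$ is a function of $(d_j,a_j)$, and its real and reactive load $y_j=(p_j,q_j)\in\mathbb{R}^2$ is a function of $(d_j,a_j,\alpha_j)$. The wholesale price $\lambda$ is a function of $\alpha_0$.

\subsection{Grid Cost and Pricing}
Line flows and voltage deviations are linear in the loads. The operator's cost of imports, losses, and voltage deviations is a quadratic polynomial
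\[
C=(1-w)\lambda\sum_{j\in\mathcal{N}}p_j+\sum_{j,k\in\mathcal{N}}y_j^TL_{jk}(\lambda)\,y_k ,
\]
where $w\in[0,1]$ is a fixed weight and the $L_{jk}(\lambda)$ are the $2\times2$ blocks of the network matrix $L(\lambda)$ of \cite{brock25}. Their entries play no role here. Loads are billed at marginal cost, so
\[
U_i=u_i-y_i^T\nabla_{y_i}C .
\]

\section{MARKOV POTENTIAL GAMES} \label{sec:mpg}
The following dynamic version of the potential games of \cite{monderer} is the one used in \cite{brock25}.

\begin{definition}[Markov Potential Game \cite{leonardos,zhang}] \label{def:mpg}
An SG is an MPG with potential function $\phi$ if
\begin{equation} \label{eq:mpg}
V_i^{\pi_i,\pi_{-i}}-V_i^{\tilde\pi_i,\pi_{-i}}=\Phi^{\pi_i,\pi_{-i}}-\Phi^{\tilde\pi_i,\pi_{-i}}
\end{equation}
whenever $i\in\mathcal{N}$, $\pi\in\Pi$, and $\tilde\pi_i\in\Pi_i$.
\end{definition}

A potential for each stage game does not suffice for \eqref{eq:mpg}, because a deviation also changes future states. Leonardos et al.\ \cite[Proposition 3.2]{leonardos} showed that it does suffice if transitions ignore the actions. Zhang, Ren, and Li \cite[Appendix B]{zhang} treated local policies and transitions that are a product over the agents. Related decoupled models appear in \cite{guo,jordan}. The next theorem contains both the action-independent case and the product case.

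\begin{theorem}[Brock, Li, Lavaei, and Sojoudi \cite{brock25}] \label{thm:main}
Consider an SG and a function $\phi:\mathcal{S}\times\mathcal{A}\to\mathbb{R}$. Suppose that every agent $i$ has a splitting $\mathcal{S}=\mathcal{S}_i\times\mathcal{S}_{-i}$ with the following properties.
\begin{enumerate}
\item\label{it:stage} Whenever $s_{-i}=\tilde s_{-i}$ and $a_{-i}=\tilde a_{-i}$,
\[
U_i(s,a)-U_i(\tilde s,\tilde a)=\phi(s,a)-\phi(\tilde s,\tilde a).
\]
\item\label{it:policy} Every $\pi\in\Pi$ satisfies $\pi_{-i}(\cdot|s)=\pi_{-i}(\cdot|s_{-i})$.
\item\label{it:transition} The marginal $T_{-i}(s_{-i}'|s,a)\coloneqq\int T(s_i',s_{-i}'|s,a)\,ds_i'$ satisfies $T_{-i}(\cdot|s,a)=T_{-i}(\cdot|s_{-i},a_{-i})$.
\end{enumerate}
Then the SG is an MPG with potential function $\phi$.
\end{theorem}

\begin{proof}
The proof is the first item of the appendix.
\end{proof}

The idea is to sample each transition in two steps: first the non-local state, then the local state conditionally on it. By conditions \ref{it:policy} and \ref{it:transition}, a play under $\pi_i$ and a play under $\tilde\pi_i$ can then share all of their non-local states and all of the other agents' actions. These are exactly the pairs that condition \ref{it:stage} compares.

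The proof in \cite{brock25} has four steps. It splits off the dummy function $U_i-\phi$, moves the expectation inside the infinite sum, reduces each term to the distribution of $s_{-i}^t$, and shows by an induction through iterated integrals that this distribution does not depend on $\pi_i$. The coupling removes all four. No distribution at time $t$ is computed, and the only recursion is the one that generates a play. Since the expectation stays outside the sum, unbounded rewards and $\gamma=1$ need no separate justification.

The closest argument to ours is \cite[Theorem 1]{brock26}, which already compares policies along a fixed noise path. It assumes $\gamma<1$, smooth dynamics and rewards, smooth deterministic parametric policies, and rewards that do not involve private states. Its dynamics are given in a form in which, for each noise path, one agent's policy has no effect on the other trajectories. It applies the chain rule and then exchanges the gradient with the sum and the expectation. Condition \ref{it:transition} is only a statement about distributions. Our observation is that it still yields a pathwise comparison once the draws are suitably ordered, and that finite differences then make the calculus unnecessary.

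The tools are classical. Coupling is the subject of \cite{lindvall}. In single-agent control, transitions are factored into exogenous and endogenous parts in \cite{dietterich}, and policies are evaluated on common exogenous traces in \cite{sinclair}.

For completeness, we also recover the application in \cite{brock25}. Sorting the terms of $C$ by degree replaces the matrix lemma used there.

\begin{corollary}[Brock, Li, Lavaei, and Sojoudi \cite{brock25}] \label{cor:application}
The game $\mathcal{D}$ is an MPG with potential function
\[
\phi_{\mathcal{D}}=\sum_{j\in\mathcal{N}}u_j-C-\sum_{j\in\mathcal{N}}y_j^TL_{jj}(\lambda)\,y_j .
\]
\end{corollary}

\begin{proof}
The proof is the second item of the appendix.
\end{proof}

\section{EXAMPLE} \label{sec:example}
A small game shows why it is not enough to feed the same noise to both plays.

\subsection{Setup}
There are two agents with binary actions. The state is a pair of bits $(x,z)$, updated by
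\[
x'=\omega,\qquad z'=a_1\oplus\omega ,
\]
where $\omega$ is a fresh fair bit and $\oplus$ is addition modulo two. Agent 1 has local state $x$. Agent 2 has a trivial local state and observes only $z$. Conditions \ref{it:policy} and \ref{it:transition} hold for both agents, since $z'$ is a fair bit for either value of $a_1$, and $a_2$ does not enter the dynamics.

\subsection{Demonstration}
Let agent 1 choose $a_1=0$ in one play and $\tilde a_1=1$ in the other. If the plays share $\omega$, then $z'\neq\tilde z'$ always, and condition \ref{it:stage} says nothing about the next round. Our coupling instead draws a single fair bit $z'=\tilde z'$ and sets $x'=z'\oplus a_1$ and $\tilde x'=z'\oplus\tilde a_1$. Both transitions have the correct law, and the non-local states agree. The example also shows why the local state must be drawn conditionally on the new non-local state: $x'$ and $z'$ are dependent given $(s,a)$.

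\section{CONCLUSION}
Under the conditions of \cite{brock25}, a unilateral deviation can be simulated without changing the non-local states or the other agents' actions. The potential identity then holds round by round on every sample path of the coupling, and Theorem~\ref{thm:main} is its expected discounted sum.

\begin{appendix}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{thm:main}}
Fix $i$, $\pi\in\Pi$, and $\tilde\pi_i\in\Pi_i$. Let
\[
T_i(s_i'|s_{-i}',s,a)\coloneqq T(s'|s,a)\,/\,T_{-i}(s_{-i}'|s,a)
\]
be the conditional density of the next local state.\footnote{Where the denominator is $0$ or $\infty$, use any fixed distribution on $\mathcal{S}_i$. Such values of $s_{-i}'$ are drawn with probability zero.} Start from $s^0=\tilde s^0\sim\rho_0$. In round $t$, make the following draws in order, each with fresh randomness:
\begin{subequations} \label{eq:coupling}
\begin{gather}
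a_{-i}^t=\tilde a_{-i}^t\sim\pi_{-i}(\cdot|s_{-i}^t), \label{eq:a}\\
a_i^t\sim\pi_i(\cdot|s^t),\qquad \tilde a_i^t\sim\tilde\pi_i(\cdot|\tilde s^t), \label{eq:b}\\
s_{-i}^{t+1}=\tilde s_{-i}^{t+1}\sim T_{-i}(\cdot|s_{-i}^t,a_{-i}^t), \label{eq:c}\\
\begin{aligned}
s_i^{t+1}&\sim T_i(\cdot|s_{-i}^{t+1},s^t,a^t),\\
\tilde s_i^{t+1}&\sim T_i(\cdot|\tilde s_{-i}^{t+1},\tilde s^t,\tilde a^t).
\end{aligned} \label{eq:d}
\end{gather}
\end{subequations}
By condition \ref{it:policy}, steps \eqref{eq:a}--\eqref{eq:b} draw $a^t$ from $\pi(\cdot|s^t)$. By condition \ref{it:transition}, steps \eqref{eq:c}--\eqref{eq:d} draw $s^{t+1}$ from $T_{-i}T_i=T(\cdot|s^t,a^t)$. Thus $(s^t,a^t)$ is a play under $(\pi_i,\pi_{-i})$. The two sequences share their $-i$ components by construction, so in the same way $(\tilde s^t,\tilde a^t)$ is a play under $(\tilde\pi_i,\pi_{-i})$, and condition \ref{it:stage} gives
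\[
U_i(s^t,a^t)-U_i(\tilde s^t,\tilde a^t)=\phi(s^t,a^t)-\phi(\tilde s^t,\tilde a^t)
\]
for every $t$. Multiplying by $\gamma^t$, summing over $t$, and then taking expectations yields \eqref{eq:mpg}. \hfill$\blacksquare$

\subsubsection{Proof of Corollary \ref{cor:application}}
Take $s_i=d_i$ and $s_{-i}=(d_{-i},\alpha)$. No other prosumer's policy reads $d_i$, which is condition \ref{it:policy}. In \eqref{eq:dynamics}, neither $d_i$ nor $a_i$ enters the update of $s_{-i}$, which is condition \ref{it:transition}.

For condition \ref{it:stage}, fix $(s_{-i},a_{-i})$. This fixes $\lambda$, and also $y_j$ and $u_j$ for $j\neq i$. Write $C=C_0+C_1+C_2$ with $C_k$ homogeneous of degree $k$ in $y_i$. Then $C_2=y_i^TL_{ii}(\lambda)y_i$ and $y_i^T\nabla_{y_i}C_k=kC_k$, so
\begin{align*}
U_i&=u_i-C_1-2C_2,\\
\phi_{\mathcal{D}}&=u_i-C_1-2C_2+\text{constant}.
\end{align*}
Hence $U_i$ and $\phi_{\mathcal{D}}$ have the same differences in $(d_i,a_i)$. Theorem~\ref{thm:main} now applies, in the form noted below if \eqref{eq:dynamics} has no density. \hfill$\blacksquare$

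\subsection{Transitions Without Densities}
Theorem~\ref{thm:main} is stated with a transition density, as in \cite{brock25}, but dynamics such as \eqref{eq:dynamics} may be partly deterministic. The proof uses the density only to define $T_i$. If $T$ is any stochastic kernel and the spaces are standard Borel, $T_i$ is supplied instead by the existence of conditional distributions \cite[Corollary 7.27.1]{bertsekas}: for standard Borel spaces $X,Y,Z$, every Borel stochastic kernel $K$ from $X$ to $Y\times Z$ factors as
\[
K(dy,dz|x)=K_1(dy|x)\,K_2(dz|x,y)
\]
with Borel stochastic kernels $K_1,K_2$. Take $K=T$, $X=\mathcal{S}\times\mathcal{A}$, $Y=\mathcal{S}_{-i}$, and $Z=\mathcal{S}_i$. Then $K_1$ is the marginal $T_{-i}$, and the proof holds unchanged with $T_i=K_2$.

\end{appendix}

\end{document}
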